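# When Can First-Order Model Integration Be Replaced by Counting? A Dichotomy for Linear Constraints on Attributes with Polynomial Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted first-order model integration (WFOMI) adds real-valued function symbols to weighted first-order model counting (WFOMC). We ask which arithmetic can be replaced by auxiliary predicates without changing the probability of any discrete query. We answer this for bounded ranges, polynomial weights with rational coefficients, and any finite set of linear terms over unary function symbols, compared with arbitrary rational constants. Suppose that no term mentions three or more individuals, and that no minimal linear dependency ties together three of the quantities compared across individuals. Then every theory reduces exactly to WFOMC, possibly with more logical variables, and its value has polynomially many bits in the domain size $n$. Otherwise, some theory has no reduction even with arbitrary real weights, and some theory has a value with $2^{\Theta(n)}$ bits. The blow-up already occurs for three clauses in two logical variables. Writing their exact value as a fraction therefore takes exponential time, with no complexity assumption.

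## 1 INTRODUCTION

Probabilistic relational models describe a large population by a few logical rules, and much of exact inference for them goes through weighted first-order model counting (WFOMC). With two logical variables, counting takes time polynomial in the domain size $n$ [Van den Broeck et al., 2014]. With three it can be $\#\mathrm P_1$-hard [Beame et al., 2015]. Even then, rational weights give an answer with polynomially many bits.

Feldstein and Belle [2021] introduced weighted first-order model integration (WFOMI), which adds real-valued function symbols such as $\mathrm{income}(x)$. Their atoms compare one function value with a constant. They gave two sufficient conditions for a reduction to WFOMC, and proposed atoms such as $\mathrm{income}(x)+\mathrm{income}(y)\le c$ as a next step. This raises a question that comes before running time. Which arithmetic can a discrete model imitate exactly, and when it cannot, is the answer short enough to write down?

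**Results** We assume bounded ranges and polynomial weights with rational coefficients. First, we give a universal two-variable sentence with linear atoms whose WFOMI has exponentially many bits in lowest terms. Second, we classify all finite sets of linear terms over unary function symbols. A single test in linear algebra decides both whether all theories over these terms reduce to WFOMC and whether all have short answers. The worst-case length is either polynomial or $2^{\Theta(n)}$. Third, we extend the classification to binary function symbols in two-variable terms.

Section 2 fixes the definitions and Section 3 presents the example. Section 4 gives the dichotomy and Section 5 the extension. Sections 6 and 7 discuss related work and conclude. The appendix contains the proofs.

## 2 PRELIMINARIES

The domain is $[n]=\{1,\dots,n\}$. Theories are fixed, and all bounds are in terms of $n$. The *size* of a rational number is the number of bits of its numerator and denominator in lowest terms. A *circuit* is a minimal linearly dependent family of vectors. The linear dependencies of any finite family are spanned by those of its circuits.

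### 2.1 LINEAR ATOMS

Every function symbol has range $[0,1]$. The unary symbols $f_1,\dots,f_d$ are called *attributes*. A *form* is a nonzero rational linear combination of attributes. A *term of width $k$* is a sum $\ell_1(x_1)+\dots+\ell_k(x_k)$ of forms applied to distinct logical variables.

A *language* $\mathcal T$ is a finite set of terms, up to renaming of variables. It must contain every $f_i(x)$. It must also contain every nonzero term obtained from a member by identifying variables, since grounding produces these anyway.

The SMT atoms over $\mathcal T$ are $t\bowtie c$, where $t\in\mathcal T$, $c\in\mathbb Q$ and ${\bowtie}\in\{=,\ne,<,>,\le,\ge\}$. Function symbols $h$ of other arities are allowed too. Until Section 5 they occur only in weights and in atoms $h(\bar x)\bowtie c$.

### 2.2 WEIGHTED FIRST-ORDER MODEL INTEGRATION

A *theory* $(\Delta,w)$ over $\mathcal T$ has a first-order sentence $\Delta$, built from predicates, equality and SMT atoms, without constant symbols. The function $w$ assigns to each literal $P(\bar x)$ or $\neg P(\bar x)$ a polynomial in function values at the variables $\bar x$. These polynomials have rational coefficients and are non-negative on the unit cube. An SMT atom can be weighted by naming it with a predicate.

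**Definition 1 (WFOMI).** *A structure $A$ interprets the predicates on $[n]$. Let $u\in[0,1]^N$ list all ground function values, and let $l$ range over the ground literals true in $A$. Then*

$$W(A)=\int_{\{u\,:\,(A,u)\models\Delta\}}\ \prod_{l}w(l)\,du,\qquad \mathrm{WFOMI}(\Delta,w,n)=\sum_A W(A).$$

### 2.3 REDUCTIONS TO COUNTING

**Definition 2 (Reduction).** *A theory reduces to WFOMC if there is a function-free first-order sentence $\Gamma$, over the original and any auxiliary predicates and with constant real literal weights, such that the following holds. For every $n\ge2$ there is $c_n\ne0$ such that, for every $A$, the models of $\Gamma$ that expand $A$ have total weight $c_nW(A)$.*

Thus one discrete theory gives the same distribution on the original predicates at all these domain sizes. We place no limit on its arities or its number of variables, and its weights may be negative.

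## 3 MOTIVATING EXAMPLE

Let $f(x)$ be a salary, let $g(x)$ be a promised bonus, and let $P(x)$ mean that the bonus is paid. Let $\Delta_0$ be the universal closure of the following three clauses, with all weights equal to 1:

$$\begin{aligned}
&f(x)+g(x)\le1,\\
&g(x)<g(y)\implies f(y)\ge 2f(x),\\
&g(x)<g(y)\wedge P(x)\implies f(y)\ge 2f(x)+g(x).
\end{aligned}$$

**Theorem 1.** *The WFOMI of $\Delta_0$ is*

$$Z_n=\frac{2\cdot n!}{(2n)!\;2^{n(n-1)/2}}\sum_{b=0}^{2^{n-1}-1}\ \prod_{j=0}^{n-1}\frac1{1+(b\bmod 2^j)}.$$

*For $n\ge6$, its reduced denominator is divisible by every prime in $(2^{n-2},2^{n-1}]$. Hence $Z_n$ has size $\Omega(2^n)$.*

Normalizing does not remove the difficulty. For a new nullary predicate $Q$, the theory $Q\implies\Delta_0$ has $\Pr(Q)=Z_n/(Z_n+2^n)$, which also has size $\Omega(2^n)$.

A solver could instead return an arithmetic program for the answer, and repeated squaring lets short programs produce long numbers. However, a short program here would refute the hypothesis of Shub and Smale [1995] that factorials are *ultimately hard to compute*.

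**Corollary 1.** *Suppose $Z_n$ can be obtained from 1 by $n^{O(1)}$ operations $+,-,\times,\div$. Then some nonzero multiple of $k!$ can be obtained from 1 by $(\log k)^{O(1)}$ operations $+,-,\times$.*

## 4 THE DICHOTOMY

Let $L$ be the set of forms occurring in the terms of $\mathcal T$, with one representative for each class of proportional forms. A member of $L$ is *shared* if a multiple of it occurs in a term of width at least two.

**Definition 3 (Pairwise language).** *$\mathcal T$ is pairwise if all its terms have width at most two and every circuit of $L$ contains at most two shared forms.*

Table 1: Languages generated by some terms. Here $f,g,h$ are attributes.

| Terms | Pairwise? |
|---|---|
| $f(x)+f(y)$, $\ f(x)-2f(y)$ | yes |
| $f(x)+f(y)+f(z)$ | no |
| $f(x)-f(y)$, $\ g(x)-g(y)$, $\ f(x)+g(x)$ | yes |
| $g(y)-g(x)$, $\ f(y)-2f(x)-g(x)$ | no |
| $f(x)-f(y)$, $\ g(x)-g(y)$, $\ h(x)-h(y)$ | yes |
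| the previous row and $f(x)+g(x)+h(x)$ | no |

The last row shows that a constraint on a single individual can move a language across the boundary.

**Theorem 2.** *Let $\mathcal T$ be a language, with theories as in Section 2.*

*(a) If $\mathcal T$ is pairwise, every theory over $\mathcal T$ has a WFOMI of size $n^{O(1)}$ and reduces to WFOMC. The reduction uses weights $\pm1$, and $c_n$ is computable in polynomial time. If the original weights are strictly positive on the unit cube, it uses only the weight 1.*

*(b) If $\mathcal T$ is not pairwise, some universal theory over $\mathcal T$ with unit weights does not reduce to WFOMC. It uses no more logical variables than the terms of $\mathcal T$ do. Moreover, some first-order theory over $\mathcal T$ with unit weights has a WFOMI of size $2^{\Omega(n)}$.*

*(c) Every theory over $\mathcal T$ has a WFOMI of size $2^{O(n)}$.*

### 4.1 TURNING INTEGRALS INTO COUNTS

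The ground atoms cut the cube into polytopes, and the denominators of an integral come from their vertices. Equations in two unknowns can create exponentially large denominators. However, their slopes commute, so only polynomially many new factors arise.

**Lemma 1.** *Fix a finite set $E$ of integer triples. In time polynomial in $m$ one can compute a positive integer $D$ with the following property. If a system of equations $\alpha X_i+\beta X_j=\gamma$ in $m$ unknowns, with all $(\alpha,\beta,\gamma)\in E$, has exactly one solution, then that solution lies in $D^{-1}\mathbb Z^m$.*

Fix finitely many SMT equations over $\mathcal T$. A *vertex* is a point of $\mathbb R^N$ that is the only solution of some set of their ground instances.

**Lemma 2.** *The coordinates of all vertices have a common denominator $D_n$ with $2^{O(n)}$ bits. If $\mathcal T$ is pairwise, such a $D_n$ is computable in time polynomial in $n$.*

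For a given theory, we apply this to the boundaries of its SMT atoms and the facets of the cube.

**Lemma 3.** *There is a positive integer $C_n$ with $n^{O(1)}\log(2D_n)$ bits such that every $C_nW(A)$ is an integer. If $D_n$ is computable in polynomial time, then so is $C_n$, and $C_nW=F^+-F^-$ for two $\#\mathrm P$ functions of $A$. For strictly positive weights one can take $F^-=0$.*

The logical characterization of $\#\mathrm P$ by Saluja et al. [1995] then supplies $\Gamma$.

**Remark 1.** The reduction may add logical variables, and it does not imply polynomial-time inference. The pairwise atoms $f(x)<f(y)$ and $g(x)<g(y)$ define two independent random linear orders, and two-variable WFOMC with two linear orders is $\#\mathrm P_1$-hard [Kuang et al., 2025].

### 4.2 PRODUCING LARGE PRIMES

In any other language we can imitate binary arithmetic. Equations have volume zero, so we use inequalities and keep exact track of the volume that auxiliary individuals contribute. In the next definition and two lemmas, attributes range over all of $\mathbb R$. We rescale afterwards.

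**Definition 4 (Gadget).** *Let $\psi(\bar y)$ be a term and $c\in\mathbb Q$. A gadget for $\psi+c\ge0$ is a conjunction $G(\bar y,\bar z)$ of SMT atoms over $\mathcal T$ with these properties:*

1. *$G$ implies $\psi+c\ge0$.*
2. *Whenever $\psi+c\ge0$, the attribute values of the witnesses $\bar z$ that satisfy $G$ have volume $C(\psi+c)^h$. Here $C>0$ is a fixed rational, $h\ge0$ is a fixed integer, and $0^0=1$.*
3. *These values stay bounded when the attributes of $\bar y$ do.*

*The term $\psi$ is available if $\lambda\psi+c\ge0$ has a gadget for all rationals $\lambda\ne0$ and $c$.*

Members of $\mathcal T$ are available, with no witnesses and $h=0$. Scaling a term or identifying its variables preserves availability if the result is nonzero. So does the following version of Fourier–Motzkin elimination.

**Lemma 4.** *Let the forms $\ell_0,\dots,\ell_r$ be a circuit with sum zero. Suppose each $\psi_j+\ell_j(z)$ is available, where the $\psi_j$ are terms or zero, have disjoint variables, and do not contain $z$. If $\psi=\sum_j\psi_j$ is nonzero, it is available.*

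**Lemma 5.** *If $\mathcal T$ is not pairwise, there is a form $\ell$ such that $\ell(y)$, $\ \ell(y)-2\ell(y')$ and $\ell(y)-2\ell(y')-\ell(y'')$ are available.*

Doubling and adding builds any integer from its binary digits. That integer then appears in the denominator of a volume.

**Lemma 6.** *If $\mathcal T$ is not pairwise, there are a universal theory with unit weights and an integer $h\ge1$ with the following property. For every large $n$ there are $m=\Theta(n)$ and structures $A_\emptyset$ and $A_b$, for $2^m\le b<2^{m+1}$, such that*

$$W(A_\emptyset)=1,\qquad W(A_b)=\gamma_b/b^h.$$

*Each $\gamma_b$ is a positive rational whose numerator and denominator have only prime factors $O(n)$. The theory uses no more variables than the terms of $\mathcal T$ do.*

No discrete theory can accommodate so many primes, even with transcendental weights.

**Lemma 7.** *Suppose a theory reduces to WFOMC and has a structure of weight 1 on $[n]$. Then its weights $W(A)$ on $[n]$ have a common denominator with $n^{O(1)}$ bits.*

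## 5 WHAT CHANGES WITH BINARY FUNCTION SYMBOLS?

Let $g_1,\dots,g_e$ be binary function symbols, and count each $g_i(x,x)$ among the attributes. A *pair term* is $\pi(x,y)+\psi$. Here $\pi$ is a nonzero rational combination of the $g_i(x,y)$ and $g_i(y,x)$, and $\psi$ is zero or a term with variables among $x,y$. An *extended language* $\mathcal T$ is a finite set of terms and pair terms that contains all $f_i(x)$ and $g_i(x,y)$ and is closed under identifying variables.

List the pair terms with both orders of $x$ and $y$. For every circuit among their parts $\pi$, take the combination of pair terms in which these parts cancel. The nonzero results, together with the ordinary terms of $\mathcal T$, generate a language $\mathcal T^*$. For example, $g(x,y)-f(x)-f(y)$ and $g(x,y)$ yield $f(x)+f(y)$.

**Theorem 3.** *Theorem 2 holds for every extended language $\mathcal T$, with the pairwise test applied to $\mathcal T^*$.*

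## 6 RELATED WORK

The two reductions of Feldstein and Belle [2021] restrict how weights depend on atoms, and exclude arithmetic atoms. They allow non-polynomial weights, which we do not treat. Their polynomial-time result does not conflict with Theorem 1, whose atoms lie outside their fragment.

The lower bounds of Jaeger [2015], Beame et al. [2015] and Kuang et al. [2025] for lifted inference exclude fast algorithms under complexity assumptions. So do those of Zeng et al. [2020] for ground model integration. Beame et al. [2013] give unconditional bounds for a class of propositional algorithms. Ours concern the length of the answer, so they apply to every algorithm that writes it as a fraction.

The closest precedent is Lawrence [1991], who showed that the volume of a rational polytope can have exponential size. The argument that a prime occurring in only one summand survives in the denominator is his. His inequalities have coefficients that depend on the dimension. We obtain the phenomenon from one fixed sentence and determine which languages permit it.

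Propagating two-variable constraints along paths and cycles, as in Lemma 1, is classical [Shostak, 1981]. Ekbatani et al. [2021] survey how the circuits of a matrix control the denominators of its vertices.

## 7 CONCLUSION

For linear constraints on bounded attributes and polynomial weights, one condition separates the languages that always reduce to counting from those with exponentially long answers. Constraints on the combined income of two people fall on the first side, and constraints on that of three fall on the second. We have not classified sums involving nullary symbols or symbols of arity above two, nor binary symbols in terms with three variables. Non-polynomial weights also remain open.

## APPENDIX: PROOFS

We use two classical facts. By the prime number theorem, the product of the primes in $(x,2x]$ is $e^{(1+o(1))x}$. Dirichlet's integral states that, for $a_i>0$, $t\ge0$, integers $h_i\ge0$ and $H=r+h_0+\dots+h_r$,

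$$\int_{s\ge0,\ \sum a_is_i\le t}\Big(t-\sum_{i=1}^r a_is_i\Big)^{h_0}\prod_{i=1}^r s_i^{h_i}\,ds=\frac{t^H\,h_0!\cdots h_r!}{H!\,\prod_{i=1}^r a_i^{h_i+1}}.\tag{1}$$

### A THE EXAMPLE

**Proof of Theorem 1.** The values of $g$ are distinct outside a null set. By symmetry, assume $g(1)<\dots<g(n)$ and multiply by $n!$. Let $b_i\in\{0,1\}$ be the truth value of $P(i)$. The substitution

$$r_1=g(1),\quad r_{i+1}=g(i+1)-g(i),\quad s_1=f(1),\quad s_{i+1}=f(i+1)-2f(i)-b_ig(i)$$

preserves volume. Up to a null set, the constraints are equivalent to $r_i,s_i\ge0$ and $f(n)+g(n)\le1$. Indeed, these conditions make $f$ and $g$ non-negative and non-decreasing, which gives all other ground clauses and the upper bounds of the cube.

Put $b=\sum_{j<n}b_j2^{n-1-j}$. Unrolling the recurrences gives

$$f(n)+g(n)=\sum_{i=1}^n2^{n-i}s_i+\sum_{i=1}^n\big(1+(b\bmod2^{n-i})\big)r_i.$$

Apply (1) with all exponents zero and sum over the bits. The unused bit $b_n$ contributes the factor 2. This proves the formula.

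Let $p\in(2^{n-2},2^{n-1}]$ be prime. For $n\ge6$ we have $p>2n$, so $p$ does not occur in the prefactor. The denominators with $j\le n-2$ are smaller than $p$. The remaining one is $b+1<2p$, which $p$ divides only for $b=p-1$. Exactly one summand therefore has negative $p$-adic valuation, so the sum does too. The prime number theorem gives the size bound. ∎

**Proof of Corollary 1.** Run the program while keeping numerators and denominators separately, without cancelling. This produces a nonzero multiple $Q_n$ of the reduced denominator of $Z_n$ in $n^{O(1)}$ operations $+,-,\times$.

Let $j=\max(5,\lceil\log_2k\rceil)$. By Theorem 1, every prime up to $k$ divides $16!\,Q_6\cdots Q_{j+1}$. Its exponent in $k!$ is below $2^j$. Squaring this product $j$ times gives a nonzero multiple of $k!$. ∎

### B UPPER BOUNDS

**Proof of Lemma 1.** Let $H$ be the product of the absolute values of all nonzero coefficients $\alpha,\beta$ in $E$. Let $G$ consist of the products of fewer than $m$ factors $(-\alpha/\beta)^{\pm1}$, taken from triples with $\alpha\beta\ne0$. The empty product is included. Collecting exponents shows $|G|\le(2m)^{|E|}$.

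Let $\Pi$ be the product of all nonzero integers $|H^m(\alpha\rho+\beta\rho')|$ with $(\alpha,\beta,\gamma)\in E$ and $\rho,\rho'\in G$. There are polynomially many factors, each with $O(m)$ bits. Hence $D=H^m\Pi$ is computable in polynomial time.

Join two unknowns if both have nonzero coefficients in one equation. In a connected component, choose a spanning tree with root $X$. The tree equations express every unknown of the component as $X_i=\rho_iX+\tau_i$, where $\rho_i\in G$ and $H^m\rho_i,H^m\tau_i\in\mathbb Z$.

The solution is unique, so some equation of the component determines $X$. It reads

$$(\alpha\rho_i+\beta\rho_j)X=\gamma-\alpha\tau_i-\beta\tau_j$$

with a nonzero coefficient on the left. Multiplying by $H^m$ shows that $\Pi X\in\mathbb Z$. Hence every $DX_i$ is an integer. ∎

**Proof of Lemma 2.** At a vertex, the value of a non-unary symbol is one of finitely many constants. These values cost a constant factor in $D_n$, and we ignore them.

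Scale the equations to have integer coefficients. A vertex solves a nonsingular $dn\times dn$ system whose rows have norm at most a fixed integer $\kappa$. By Cramer's rule and Hadamard's inequality, $D_n=(\kappa^{dn})!$ works. It has $2^{O(n)}$ bits.

Now let $\mathcal T$ be pairwise. Let $S\subseteq L$ be the set of shared forms, and let $\sigma:\mathbb R^d\to\mathbb R^S$ evaluate them. Since $\mathcal T$ is closed under identification, we may assume that ground equations instantiate distinct variables by distinct individuals.

Fix a vertex $v$. For an individual $a$, let $F_a\subseteq\mathbb R^d$ be the affine space defined by the width-one equations that its attribute vector $v(a)$ satisfies. Only finitely many such spaces exist, independently of $n$.

We claim that $\sigma(F_a)$ is defined by rational equations in at most two coordinates each. Let $U\subseteq L$ be the forms of the equations defining $F_a$. A function $\sum_{\ell\in S}\mu_\ell X_\ell$ is constant on $\sigma(F_a)$ exactly when $\sum\mu_\ell\ell\in\operatorname{span}U$. The space of these $\mu$ is spanned by the unit vectors of $U\cap S$ and the $S$-parts of the linear dependencies of $S\cup U$. The latter are spanned by the $S$-parts of circuits, which have at most two nonzero entries. This proves the claim. Fix such a description for each possible $F_a$.

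Introduce unknowns $X_{a,\ell}$ for $a\in[n]$ and $\ell\in S$. Impose $X_a\in\sigma(F_a)$ and the width-two equations satisfied by $v$. After scaling, this is a system as in Lemma 1 for a fixed set $E$. One solution is $X_a=\sigma(v(a))$.

Take any solution, and choose any $v'(a)\in F_a$ with $\sigma(v'(a))=X_a$. Then $v'$ satisfies every ground equation that $v$ does, so $v'=v$. It follows that the solution is unique and that $\sigma$ is injective on each $F_a$. Lemma 1 gives a common denominator for the $X_{a,\ell}$. Each $v(a)$ is recovered from $X_a$ by one of finitely many rational affine maps, which costs another constant factor. ∎

**Proof of Lemma 3.** Choose positive integers $Q,K$ such that $Q$ times each weight is a sum of products $\pm\varphi_1\cdots\varphi_K$, with repetitions allowed. Each factor $\varphi$ is to be $u_i$, $1-u_i$ or $1$.

A polynomial that is strictly positive on the cube is a non-negative combination of products of the $u_i$ and $1-u_i$ [Handelman, 1988]. The coefficients can be taken rational, since they solve a rational linear program. For such weights we therefore choose all signs positive.

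The ground hyperplanes cut the cube into full-dimensional cells. For fixed $A$, the truth of $\Delta$ is constant on the interior of each cell. We use the standard pulling triangulation of the cells. For a face $F$, let $v(F)$ be its lexicographically least vertex. A face of positive dimension is subdivided by the pyramids with apex $v(F)$ over its facets that miss $v(F)$. By induction, a cell is triangulated by the simplices with vertices $v_i=v(F_i)$, one for each chain of faces

$$F_0\subset\dots\subset F_N,\qquad \dim F_i=i,\qquad v(F_i)\notin F_{i-1}.$$

Let $M$ be the number of ground predicate atoms, and put $D=D_n$. Expanding the weights gives products of $KM$ affine factors. On a simplex with barycentric coordinates $\lambda_i$, each factor equals $\sum_i\varphi(v_i)\lambda_i$. Expand again, choosing an index $j_k$ for the $k$-th factor, and let $e_i$ count the choices equal to $i$.

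Put $C_n=Q^MD^{N+KM}(N+KM)!$. By (1), $C_nW(A)$ is a signed sum of the numbers

$$D^N\,\big|\det(v_1-v_0,\dots,v_N-v_0)\big|\cdot\prod_{k=1}^{KM}D\varphi_k(v_{j_k})\cdot\prod_{i=0}^Ne_i!.\tag{2}$$

The sum runs over the cells satisfying $\Delta$, their chains, and the choices in both expansions. The signs come only from the weights. Each number (2) is a non-negative integer, because the $v_i$ lie in the cube and in $D^{-1}\mathbb Z^N$. This proves the first assertion.

Suppose $D_n$ is computable in polynomial time. A nondeterministic machine guesses a cell by its side of each hyperplane. It guesses each $F_i$ by the full set of inequalities tight on it. These descriptions are unique. Linear programming verifies them and finds the $v_i$ in polynomial time. The machine checks $\Delta$, guesses the choices in the expansions, computes (2), and creates that many accepting paths. Keeping only the positive or only the negative summands gives $F^+$ or $F^-$. ∎

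### C LOWER BOUNDS

**Proof of Lemma 4.** After scaling all the terms by $\lambda$, it suffices to build a gadget for $\psi+c\ge0$. Put $s_j=\psi_j+\ell_j(z)$ for $j\ge1$, and put $s_0=\psi_0+\ell_0(z)+c$. Then $\sum_{j=0}^r s_j=\psi+c$.

Conjoin gadgets for all $s_j\ge0$, using disjoint witnesses. Extend the independent forms $\ell_1,\dots,\ell_r$ to a basis by $d-r$ attributes, and require $0\le f_i(z)\le1$ for those attributes. Make $z$ a witness too.

Property 1 follows by summing the $s_j$. For fixed $\bar y$, the numbers $s_1,\dots,s_r$ and the chosen attributes are affine coordinates for $z$, with a constant rational Jacobian. The older witnesses contribute a positive rational multiple of $\prod_{j=0}^r s_j^{h_j}$. Formula (1) with $t=\psi+c$ gives property 2. Finally, $0\le s_j\le\psi+c$ bounds $z$ in terms of $\bar y$, and hence bounds the older witnesses. ∎

**Proof of Lemma 5.** First, a summand can be deleted from an available term of width at least two. Let the term be $\psi+\ell(z)$, with $\ell=\sum a_if_i$. The form $\ell$ and the nonzero forms $-a_if_i$ are a circuit with sum zero. Lemma 4 makes $\psi$ available.

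Next, some term of width at least three is available. This is immediate if $\mathcal T$ contains one. Otherwise, $L$ has a circuit with at least three shared forms. Scale its members $\ell_j$ to have sum zero. For each shared member, $\mathcal T$ contains a multiple of a term $\ell_j(z)+\ell'_j(y_j)$, where we take the $y_j$ distinct. For each other member, it contains a multiple of $\ell_j(z)$. Lemma 4 makes $\sum_j\ell'_j(y_j)$ available, with one summand for each shared member.

By deletion, there are now forms $\ell,\ell_2,\ell_3$ such that

$$\ell(y)+\ell_2(z_2)+\ell_3(z_3),\qquad -\ell(y')-\ell_2(z_2),\qquad -\ell(y'')-\ell_3(z_3)$$

and $\ell(y)$ are available. Eliminating $z_2$ and then $z_3$ gives $\ell(y)-\ell(y')-\ell(y'')$. Identifying $y'$ with $y''$ gives $\ell(y)-2\ell(y')$. Finally, eliminate $z$ from $\ell(y)-\ell(z)-\ell(y'')$ and $\ell(z)-2\ell(y')$. ∎

**Proof of Lemma 6.** Fix gadgets for

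$$\ell(y)\ge0,\qquad \ell(y)\ge2\ell(y'),\qquad \ell(y)\ge2\ell(y')+\ell(y''),\qquad \ell(y)\le1.$$

Give them the same number $r$ of witnesses by adding witnesses confined to $[0,1]^d$. Let $m$ be the largest integer with $(m+1)+r(m+2)\le n$.

Let $b$ have binary expansion $1b_1\dots b_m$. Take individuals $y_0,\dots,y_m$ and write $p_i=\ell(y_i)$. Using gadgets with disjoint witnesses, impose

$$p_0\ge0,\qquad p_i\ge2p_{i-1}+b_ip_0\quad(1\le i\le m),\qquad p_m\le1.$$

Extend $\ell$ to a basis by $d-1$ attributes, and confine these to $[0,1]$ at every $y_i$. Confine the at most $r$ remaining individuals to $[0,1]^d$.

We compute the volume of this region of $\mathbb R^{dn}$. Put $s_0=p_0$ and $s_i=p_i-2p_{i-1}-b_ip_0$. This change of variables has determinant 1, and

$$p_m=b\,s_0+\sum_{i=1}^m2^{m-i}s_i.$$

Integrating out the witnesses leaves a constant times a product of powers of the $s_i$ and of $1-p_m$. The exponents are bounded, and that of $s_0$ is a fixed number $h-1$. By (1), the volume is $b^{-h}$ times a product of powers of fixed positive rationals, factorials of numbers $O(m)$, and inverses of such factorials.

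In the region, $0\le p_0\le\dots\le p_m\le1$. By property 3, all attributes lie in $[-B,B]$ for an integer $B$ independent of $n$ and $b$. Apply $u\mapsto(u+B)/(2B)$ to every coordinate. This moves the region into the unit cube and multiplies its volume by $(2B)^{-dn}$. It changes only the constants in the atoms, so they remain atoms over $\mathcal T$.

All these regions are defined by ground instances of one finite set of atoms $\alpha(\bar x)$. Introduce a predicate $R_\alpha$ for each, and let

$$\Delta=\bigwedge_\alpha\forall\bar x\,\big(R_\alpha(\bar x)\implies\alpha(\bar x)\big).$$

In $A_b$, let $R_\alpha$ hold exactly at the instances of $\alpha$ used above. In $A_\emptyset$, let all predicates be empty. Their weights are as stated. ∎

**Proof of Lemma 7.** Let $\theta_1,\dots,\theta_s$ be the literal weights of $\Gamma$, and let $M=n^{O(1)}$ be its number of ground atoms. Then $c_nW(A)=P_A(\theta)$, where $P_A$ is homogeneous of degree $M$. Its coefficients are non-negative integers with sum at most $2^M$.

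The field $\mathbb Q(\theta)$ is a finite extension of $\mathbb Q(T)$ for a finite, possibly empty, transcendence basis $T$. Fix a vector space basis of this extension. Multiplication by $\theta_i$ has a matrix $\Theta_i/\delta$, where $\Theta_i$ has entries in $\mathbb Z[T]$ and $0\ne\delta\in\mathbb Z[T]$. None of this depends on $n$.

Multiplication by $\delta^MP_A(\theta)$ has the matrix $P_A(\Theta)$. The sum of the absolute values of all coefficients in all entries of a matrix is submultiplicative. Hence each integer coefficient in $P_A(\Theta)$ has $O(M)$ bits.

Let $W(A_0)=1$. The weights $W(A)$ are rational by Lemma 3, so

$$P_A(\Theta)=W(A)\,P_{A_0}(\Theta)\quad\text{for all }A.$$

Since $c_n\ne0$, the matrix $P_{A_0}(\Theta)$ has a nonzero integer coefficient $q$. Comparing that coefficient shows that every $qW(A)$ is an integer. ∎

### D THE CLASSIFICATIONS

**Proof of Theorem 2.** There are $2^{n^{O(1)}}$ structures, each of weight at most $2^{n^{O(1)}}$. Lemmas 2 and 3 therefore give (c) and the size bound in (a).

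For the reduction we use the theorem of Saluja et al. [1995]: for every $\#\mathrm P$ function $F$ of finite ordered structures, there is a first-order formula $\phi(\bar T,\bar z)$ such that $F(A)$ is the number of choices of relations $\bar T$ and individuals $\bar z$ satisfying $\phi$ in $A$. We replace the individuals $\bar z$ by singleton predicates.

Add a nullary predicate $Y$. Apply the theorem to the function that equals $F^-$ if $Y$ holds and $F^+$ otherwise. Let $\Gamma$ conjoin the resulting sentence with the axioms of a linear order. Give the literal $Y$ weight $-1$ and all other literals weight 1. Since $W$ is invariant under isomorphism, each order contributes $C_nW(A)$. Hence $c_n=n!\,C_n$. If $F^-=0$, omit $Y$. This proves (a).

For (b), take the theory $\Delta$ of Lemma 6. For large $n$, every prime $p\in[2^m,2^{m+1})$ divides the reduced denominator of $W(A_p)$. A common denominator thus has $\Omega(2^m)$ bits, and Lemma 7 excludes a reduction.

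To obtain a long WFOMI, we select the structures $A_b$ by a first-order sentence $\chi$. It introduces a linear order, together with unary predicates marking the positions modulo $r+1$. The order determines these predicates. Arrange the individuals in blocks, each consisting of $y_i$ followed by the witnesses of its lower bound. The last gadget's witnesses and the remaining individuals come at the end.

Counting positions from zero, the $y_i$ are exactly the individuals at positions divisible by $r+1$ that are followed by at least $2r$ others. One further unary predicate stores $b_i$ at $y_i$ for $i\ge1$ and is false elsewhere. Every ground atom of the construction involves only $y_0$ and individuals within a fixed distance of one $y_i$. Thus $\chi$ can define each $R_\alpha$ in first-order logic from the order and the unary predicates.

For large $n$, the sentence $\chi$ has exactly one model for each order and each $b$. With unit weights,

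$$\mathrm{WFOMI}(\Delta\wedge\chi,1,n)=n!\sum_{b=2^m}^{2^{m+1}-1}\frac{\gamma_b}{b^h}.$$

Each prime in $[2^m,2^{m+1})$ occurs in the denominator of exactly one summand and does not divide $n!$. It therefore divides the reduced denominator, which has $2^{\Omega(n)}$ bits. ∎

**Proof of Theorem 3.** For the upper bounds, fix a vertex $v$ and consider the ground equations that it satisfies. For distinct individuals $a,a'$, the $2e$ values $g_i(a,a')$ and $g_i(a',a)$ occur only in pair terms instantiated at these two individuals.

Given the attributes, those equations are solvable exactly when all combinations cancelling the $2e$ values hold. It suffices to check the circuit combinations. These are trivial or are equations over $\mathcal T^*$, with constants from a fixed finite set. Hence the attribute part of $v$ is a vertex for $\mathcal T^*$, since any other solution would lift to a second solution of the original equations.

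The $2e$ values are uniquely determined by $v(a)$ and $v(a')$, through one of finitely many rational affine maps. So Lemma 2 holds with one more constant factor in $D_n$. Lemma 3 and the proofs of (a) and (c) apply unchanged.

For the lower bounds, we show that the terms of $\mathcal T^*$ are available when the witness coordinates may include values of binary symbols. Let $\psi$ be a nonzero circuit combination of pair terms. Repeat the calculation of Lemma 4 with the $2e$ values at $(x,y)$ in place of the attributes of $z$. For distinct $x,y$ this gives gadgets for $\psi$ whose witness coordinates are these $2e$ values.

We must keep different gadgets from using the same pair. If $\psi$ has width one, make the other individual a fresh witness confined to $[0,1]^d$. If $\psi$ has width two, take fresh witnesses $z,z'$ and eliminate them from

$$\psi(x,z),\qquad-\psi(z',z),\qquad\psi(z',y).$$

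The result is $\psi(x,y)$. In both cases, every pair used contains a witness private to the gadget, and the pairs stay distinct when $x=y$. These gadgets can therefore be combined, and their variables identified, as before.

Thus every term of $\mathcal T^*$ is available. The proofs of Lemmas 5 and 6 need only this and the atoms that bound single function values. In the rescaling step, rescale the binary values as well. Unused ones integrate to 1, and used ones contribute further powers of $2B$. The proof of (b) now applies. ∎
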